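# Learning the Optimal Adaptive Cyber Defense from Utilities Alone: A Threshold at Exploration Rate One Half

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defender with $n$ defenses faces an unknown attacker with $m$ attacks and observes only its own utility. At each step the attacker keeps its attack with probability $1-\epsilon$. Otherwise it follows a fixed Markov rule that may react to the defense. We assume that any two attacks give different utilities under some defense, and we impose no rank condition.

We show that learnability changes at $\epsilon=1/2$. Fix $\epsilon<1/2$, and suppose that the attacks mix in time $\tau$ under random defenses. Then the attacks and the attacker's rule can be recovered to accuracy $\delta$ from one run of $\tilde O(n\Gamma\delta^{-2})$ steps, where $\Gamma=(\tau m^{\log\log 4m})^{O(1)}$. If all transition probabilities are at least $p$, a second algorithm, which is not computationally efficient, has regret $\tilde O(\mathrm{poly}(n,m,1/p)\sqrt T+n\Gamma T^{1/3})$ against the best history-dependent defense. In the worst case, recovery takes time exponential in $m$ for every $\epsilon\ge1/2$, and regret stays linear for exponentially long for every $\epsilon>1/2$.

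**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, security, theory

**Keywords:** Adaptive cyber defense, reinforcement learning, partial observability

## 1. INTRODUCTION

A defender who reconfigures a system rarely sees the attack it is responding to. It sees a consequence, such as a fault on a guarded page, and many attacks have the same consequence. Several configurations may be needed to tell them apart. Meanwhile the attack can change, possibly because of those same configurations.

Zhu, Hu and Liu [1] modeled this situation with Heartbleed in mind. Their attacker repeats its attack except at random times, when it consults an unknown rule. Their defender knows neither the attacks nor the utility function. Against an attacker that never stops exploring, they proposed learning a pure min-max defense.

Such a defense makes no use of the attacker's habits. An informed defender would infer the current attack from recent utilities, anticipate the next one, and steer the attacker toward harmless attacks. Can an uninformed defender learn to do equally well? This is a learning problem in a partially observable Markov decision process (POMDP), and such problems are exponentially hard in general. We show that the attacker's tendency to repeat itself decides the answer.

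**Contributions.** We consider time-homogeneous Markov attackers whose attacks have distinct utility vectors. The defender knows bounds on the exploration and mixing parameters.

- For fixed $\epsilon<1/2$ and an irreducible attack chain, a probing algorithm recovers the whole model (Theorem 4.1). Its number of steps is nearly linear in $n$, polynomial in the mixing time, and $m^{O(\log\log m)}$ in $m$. Its computation is polynomial in that number.
- If, in addition, transition probabilities are bounded below, an optimistic algorithm has $\tilde O(\sqrt T)$ regret against the optimal adaptive defense (Theorem 5.1). The coefficient of $\sqrt T$ is polynomial. Both results extend to Bernoulli feedback when utilities lie on a fixed grid (Corollary 5.1).
- Under the same assumptions on mixing, recovery is exponentially hard for $\epsilon\ge1/2$, and control is exponentially hard for $\epsilon>1/2$ (Theorem 6.1).

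The main idea is to cancel the attacker's motion. When $\epsilon<1/2$, a signed combination of short defense sequences reproduces what the defender would see if it could try several defenses against one frozen attack.

## 2. RELATED WORK

Later work on payoff-based learning gives convergence rates for dynamics like those of [1], see [2]. There are also logarithmic regret bounds relative to the pure maximin value [3] and switching regret bounds against oblivious adversaries [4]. These benchmarks do not measure how well a defender steers a reactive attacker.

General POMDPs need exponentially many samples [5]. For learning from a single run, Xiong et al. [6] obtain regret of order $T^{2/3}$, and Russo et al. [7] obtain $\tilde O(\sqrt T)$ with a known observation model. Both assume positive transition probabilities, as we do in Section 5. Both also require the observation laws of different states to be linearly independent. With binary utilities, this permits only two attacks.

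Liu et al. [8] allow more states than observations, but assume that a multi-step observation matrix is well conditioned. In that episodic class, regret of order $T^{2/3}$ is unavoidable with polynomial coefficients [9]. Sharan et al. [10] treat uncontrolled chains under structural and random-output conditions. Shi et al. [11] study a learner that reads a few coordinates of the state at each step, which is close to our feedback. They prove exponential hardness, and obtain positive results under an added revealing condition or independent coordinates. We derive the necessary conditioning from the attacker's inertia. Our lower bound adapts the hidden combination locks of [5, 11].

Several tools come from elsewhere. Canceling a disturbance by signed combinations of more disturbed experiments is the idea of quantum error mitigation [12]. Coordinate-by-coordinate recovery and low-degree isolation come from population recovery [13, 14, 15]. There, each sample shows all coordinates through a known channel. Lemma 4.3 iterates the majority argument of [14], using a tradeoff like that between membership and equivalence queries [16]. We also use observable operators [17], filter forgetting [18] and value-targeted regression [19].

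## 3. PROBLEM FORMULATION

### 3.1 The system model

Let $\mathcal D=\{d_1,\dots,d_n\}$ be the defenses and let $\mathcal A$ be a set of $m\ge2$ attacks. As in [1], the defender *minimizes* a utility $U:\mathcal D\times\mathcal A\to[0,1]$.

At time $t$ the defender chooses $d(t)$ using its past observations and private randomness. It then observes $u(t)=U(d(t),a(t))$. The next attack has law $P_{d(t)}(a(t),\cdot)$, where
$$P_d=(1-\epsilon)I+\epsilon Q_d .$$
The stochastic matrices $Q_d$ represent the rule $\mathrm{ALG}_a$ of [1]. This form is equivalent to $P_d(a,a)\ge1-\epsilon$, so $\epsilon>0$ need only be an upper bound on the exploration rate. The actual rate may depend on $d$ and $a$. Unlike in [1], it may not depend on time. The initial distribution is arbitrary.

**Assumption 3.1.** *The columns $U(\cdot,a)$, $a\in\mathcal A$, are distinct.*

We identify each attack with its column. The defender knows $\mathcal D$ and $\epsilon$, but not $m$, $U$ or $P=(P_d)_d$.

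Throughout, $\|\cdot\|$ denotes the maximum absolute row sum of a matrix, $\mathbf 1$ is the all-ones vector, and $\log$ has base two. In Sections 4 and 5, $\epsilon<1/2$ is fixed, and implicit constants may depend on it.

### 3.2 Adaptive cyber defense

Let $J_T^*$ be the least expected total utility over $T$ steps for a defender who knows $U$, $P$ and the initial distribution, and observes its utilities. All history-dependent strategies are allowed. The regret of a learning defender is
$$\mathrm{Reg}(T)\triangleq\mathbb E\sum_{t=1}^Tu(t)-J_T^* .$$

This benchmark can be much better than min-max. Take $\mathcal D=\mathcal A=\{0,1\}$ and $U(d,a)=1\{d\ne a\}$, and let the attacker explore uniformly. Each fixed defense has long-run average utility $1/2$. Switching after every failure achieves $\epsilon/2$.

### 3.3 A motivating example

Consider a single-request version of the Heartbleed example of [1]. An attack reads an interval of heap pages. A defense guards a set of pages at a known cost $c(d)\in[0,1]$, and
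$$U(d,a)=\tfrac12\big(c(d)+1\{a\cap d=\emptyset\}\big).$$
Each step reveals one bit. Four single-page guards would confirm a frozen interval: its two end pages and their outer neighbors. However, they must be deployed in turn, and the attacker may react to each of them.

## 4. PROBING ALGORITHM

This section recovers the model under a quantitative form of the irreducibility assumed in [1].

**Assumption 4.1.** *Let $\bar P=\frac1n\sum_dP_d$. The defender knows an integer $\tau$ such that every entry of $\bar P^\tau$ is at least $1/\tau$.*

Since $\bar P$ has a positive diagonal, such a $\tau$ exists whenever $\bar P$ is irreducible. The assumption gives $m\le\tau$. It also gives $\pi(a)\ge1/\tau$ for the stationary distribution $\pi$ of $\bar P$.

### 4.1 Algorithm

A *check* $(d,Y)$ deploys $d$ and passes if the utility lies in $Y$. Let $\Pi_{d,Y}$ be the diagonal matrix with entries $1\{U(d,a)\in Y\}$. We write $\Pi_{d,y}$ when $Y=\{y\}$.

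A *probe* is a finite sequence of checks. Its matrix is the ordered product of the corresponding factors $\Pi_{d,Y}P_d$. If that matrix is $E$ and the initial attack has law $\mu$, then all checks pass with probability $\mu^TE\mathbf 1$. The empty probe has matrix $I$, and the check $(d,[0,1])$ has matrix $P_d$.

An *experiment* is a finite linear combination of probes, and we use the same symbol for it and its matrix. Its *weight* is the sum of the absolute values of its coefficients. Its *length* is that of its longest probe. Experiments multiply by concatenation, under which weights are submultiplicative and lengths are subadditive.

Suppose that $X$ contains the restrictions of all attacks to some set of defenses. For $x\in X$, let $\Pi_x$ be the diagonal projection onto the attacks with restriction $x$. Section 4.2 constructs two subroutines:

- $\mathrm{isolate}(x,X,\eta)$ returns an experiment $E$ with $\|E-\Pi_x\|\le\eta$.
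- $\mathrm{estimate}(E,\xi)$ returns $\pi^TE\mathbf 1$ to within $\xi$.

Algorithm 1 takes $\delta,\rho\in(0,1)$ as inputs. Each estimate is allowed failure probability $\rho/(6n\tau^3)$, and $c_0>0$ is a small constant depending on $\epsilon$.

**Algorithm 1: Probing algorithm**

1. Let $X_0$ consist of the empty vector. For $j=1,\dots,n$:
   - Deploy $d_j$ a total of $\lceil\tau\ln(3n\tau/\rho)\rceil$ times, each after $\tau$ uniformly random defenses. Let $Y_j$ be the set of its observed utilities.
   - Set $X=X_{j-1}\times Y_j$. For each $x\in X$, estimate $\mathrm{isolate}(x,X,\frac1{6\tau})$ to within $\frac1{6\tau}$.
   - Let $X_j$ consist of the vectors whose estimate is at least $\frac1{2\tau}$.
2. Set $\mathcal A=X_n$, $m=|X_n|$ and $E_a=\mathrm{isolate}(a,\mathcal A,\frac1{4m\tau})$. For one attack $a_0$, replace $E_{a_0}$ by $I-\sum_{a\ne a_0}E_a$.
3. Set $\xi=c_0\delta/(\tau m^4)$. For all $a,b,d$ and each value $y$ of $U(d,\cdot)$, let
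$$W(a,b)=\mathrm{estimate}(E_aE_b,\xi),\qquad W_{d,y}(a,b)=\mathrm{estimate}(E_a\Pi_{d,y}P_dE_b,\xi).$$
4. Set $F_{d,y}=W^{-1}W_{d,y}$ and $F_d=\sum_yF_{d,y}$.
5. For each $a$, choose a set $J_a$ of fewer than $m$ defenses separating $a$ from all other attacks. Let $S$ have columns
$$Se_a=\Big(\prod_{d\in J_a}F_{d,U(d,a)}F_d^{-1}\Big)\mathbf 1,$$
with the product taken in any order.
6. Return $\mathcal A$ and $\hat P_d=S^{-1}F_dS$.

Step 1 discovers the attacks. Step 2 builds approximate detectors for them. Steps 4–6 remove the detectors' bias algebraically, so their weights need not grow as $\delta\to0$.

### 4.2 Analysis

The first lemma implements estimation without resetting the attacker.

**Lemma 4.1.** *Let $E$ have length $\ell$ and weight at most $v$, where $v\ge1$. For $\xi,\rho'\in(0,1)$, one can estimate $\pi^TE\mathbf 1$ to within $\xi$, with probability at least $1-\rho'$, in*
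$$O\big(v^2\xi^{-2}\log(2/\rho')\,(\ell+\tau^2\log(2v/\xi))\big)$$
*steps, starting after any history.*

*Proof:* Every $\tau$ uniformly random defenses contract total variation distance by a factor of at most $1-1/\tau$. Start each trial with $\tau\lceil\tau\ln(2v/\xi)\rceil$ such defenses, ignoring their outcomes. Given all earlier trials, the attack then has a law within $\xi/(2v)$ of $\pi$.

Choose a probe with probability proportional to the absolute value of its coefficient, and run it. If it passes, output the weight of $E$ times the sign of that coefficient. Otherwise output zero. The output lies in $[-v,v]$, and its conditional mean is within $\xi/2$ of $\pi^TE\mathbf 1$. Apply Azuma's inequality to the average of the trials. •

The next lemma freezes the attacker without knowing its rule.

**Lemma 4.2.** *Let $\Pi_1,\dots,\Pi_s$ be the diagonal matrices of $s\ge1$ checks, and let $\eta\in(0,1)$. There is an experiment $E$, whose coefficients depend only on $s,\eta,\epsilon$, such that*
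$$\|E-\Pi_1\cdots\Pi_s\|\le\eta .$$
*Its weight is $(2^s/\eta)^{O(1)}$ and its length is $O(s+\log(1/\eta))$.*

*Proof:* Let $P_j$ be the transition matrix of the defense in check $j$. Put $G_j=I-P_j$ and $\gamma=2\epsilon<1$. Then $\|G_j\|\le\gamma$, so $P_j\sum_{k\ge0}G_j^k=I$. Therefore
$$\Pi_1\cdots\Pi_s=\sum_{k_1,\dots,k_s\ge0}\ \prod_{j=1}^s\Pi_jP_jG_j^{k_j}. \tag{1}$$
Let $E$ consist of the terms with $|k|\triangleq k_1+\dots+k_s\le N$. The omitted terms have total norm at most
$$\sum_{|k|>N}\gamma^{|k|}\le\gamma^{N/2}(1-\sqrt\gamma)^{-s}.$$
This is at most $\eta$ for some $N=O(s+\log(1/\eta))$.

Expanding each $(I-P_j)^{k_j}$ writes a retained term as a combination of probes, with weight at most $2^N$ and length at most $N+s$. There are $\binom{N+s}s\le2^{N+s}$ retained terms. Hence $E$ has weight at most $2^{2N+s}$. •

The cost is exponential in $s$, and confirming one attack can take $m-1$ checks. The next lemma replaces a long conjunction by a signed combination of short ones. A *conjunction of width $s$* is a product of $s$ functions of the form $1\{x_d\in Y\}$. Weight again means the sum of absolute coefficients.

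**Lemma 4.3.** *Let $X$ be a set of at most $M$ vectors, where $M\ge2$. On $X$, the indicator of any point equals an integer combination of conjunctions of width at most $\log M$, with weight $M^{O(\log\log4M)}$. It can be computed in time polynomial in this bound and the size of the input.*

*Proof:* Fewer than $M$ checks separate all points of $X$, because each new check can be chosen to split a remaining class. We regard these checks as Boolean coordinates.

**Claim.** Let $X\subseteq\{0,1\}^k$ be nonempty. Let $0<\sigma\le1/2$ and $c\ge1$ satisfy $(k+1)\sigma^c\le1$. Then the indicator of every $Z\subseteq X$ has a representation on $X$ with weight at most $|X|^c$ and width at most $\ln|X|/\ln\frac1{1-\sigma}$.

*Proof:* Use induction on $|X|$. A constant suffices when $|X|=1$.

Suppose some coordinate splits $X$ into parts $X',X''$, both larger than $\sigma|X|$. Represent $Z$ on each part, multiply by the literal defining that part, and add. The weight is at most $|X'|^c+|X''|^c\le|X|^c$.

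Otherwise, let $z$ be a coordinatewise majority vector. Each set $X^i=\{x\in X:x_i\ne z_i\}$ has size at most $\sigma|X|$. One of them is nonempty, so $\sigma|X|\ge1$. At least one of $Z$ and $X\setminus Z$ omits $z$. Partition that set into subsets $Z^i\subseteq X^i$. Represent each nonempty $Z^i$ on $X^i$, multiply by $1\{x_i\ne z_i\}$, and add. If the complement was used, subtract the result from $1$. The weight is at most
$$1+k(\sigma|X|)^c\le(k+1)\sigma^c|X|^c\le|X|^c .$$

In both cases, each added literal reduces the set to at most $1-\sigma$ times its size. This proves the width bound. •

Start with the conjunction of width less than $M$ that specifies the point. Put $r=\log(2M)$. If a conjunction has width $k>r^4$, project $X$ onto its $k$ coordinates and apply the claim with $\sigma=k^{-1/2}$ and $c=3$. This replaces the conjunction by a combination of weight at most $M^3$ and width at most $\sqrt k\ln M\le k^{3/4}$.

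After $O(\log\log4M)$ rounds of replacements, all widths are at most $r^4$. Apply the claim once more, with $\sigma=1/2$ and $c=\log(r^4+1)$. All widths are now at most $\log M$. Multiplying the weight bounds of the rounds gives $M^{O(\log\log4M)}$. The same recurrences bound the number of leaves in the recursion, which gives the running time. •

To implement $\mathrm{isolate}(x,X,\eta)$, use Lemma 4.3 to write $\Pi_x$ exactly as a combination of products of check matrices. If its weight is $v_0$, approximate each product to within $\eta/v_0$ by Lemma 4.2. For $|X|\le m^2$, the resulting experiment has
$$\text{weight at most }\big(m^{\log\log4m}/\eta\big)^{O(1)}, \tag{2}$$
and its length is logarithmic in this bound.

**Theorem 4.1.** *Let $\epsilon<1/2$, and let Assumptions 3.1 and 4.1 hold. There is a constant $C$, depending only on $\epsilon$, such that the following holds with*
$$\Gamma\triangleq\big(\tau m^{\log\log4m}\big)^C .$$
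*With probability at least $1-\rho$, Algorithm 1 stops within*
$$n\Gamma\delta^{-2}\log(2/\delta)\log(2n/\rho)$$
*steps, returns exactly the columns of $U$, and satisfies $\|\hat P_d-P_d\|\le\delta$ for all $d$. On this event, its number of arithmetic operations is polynomial in the same bound.*

*Proof:* Each deployment of $d_j$ used to form $Y_j$ meets any given attack with conditional probability at least $1/\tau$. Thus all sets $Y_j$ are complete except with probability $\rho/3$. The first $3n\tau^3$ estimates are all accurate except with probability $\rho/2$. We work on these two events. The claims below show that no further estimates are made.

**Claim 1.** $X_j$ is the set of restrictions of attacks to $d_1,\dots,d_j$.

*Proof:* By induction, $X_{j-1}\times Y_j$ contains all these restrictions and has at most $m^2$ elements. The number $\pi^T\Pi_x\mathbf 1$ is at least $1/\tau$ if $x$ is a restriction, and is zero otherwise. Its estimate has total error at most $1/(3\tau)$. •

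Let $L$ have rows $\pi^TE_a$, and let $R$ have columns $E_a\mathbf 1$.

**Claim 2.** $R\mathbf 1=\mathbf 1$, $\|R\|\le2$, $\|R^{-1}\|\le2$ and $\|L^{-1}\|\le2\tau$.

*Proof:* The first identity follows from $\sum_aE_a=I$. Step 2 gives $\sum_a\|E_a-e_ae_a^T\|\le1/(2\tau)$. Hence both $\|R-I\|$ and $\|L-\mathrm{diag}(\pi)\|$ are at most $1/(2\tau)$. The bounds follow from Neumann series and $\pi\ge1/\tau$. •

**Claim 3.** $\|\hat P_d-P_d\|\le\delta$.

*Proof:* The exact values of the matrices in Step 3 are $LR$ and $L\Pi_{d,y}P_dR$. By Claim 2, we may write
$$W=L(I+\Delta)R,\qquad W_{d,y}=L(\Pi_{d,y}P_d+\Delta_{d,y})R,$$
where $\|\Delta\|,\|\Delta_{d,y}\|\le\nu\triangleq4\tau m\xi$. Note that $m^3\nu=4c_0\delta$ is small. Thus
$$RF_{d,y}R^{-1}=\Pi_{d,y}P_d+O(\nu),\qquad RF_dR^{-1}=P_d+O(m\nu).$$
Since $\|P_d^{-1}\|\le1/(1-2\epsilon)$, the matrix $F_d$ is invertible and
$$RF_{d,y}F_d^{-1}R^{-1}=\Pi_{d,y}+O(m\nu).$$
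The product of $\Pi_{d,U(d,a)}$ over $d\in J_a$ is $e_ae_a^T$. Using $R\mathbf 1=\mathbf 1$, we get $RSe_a=e_a+O(m^2\nu)$ entrywise. Hence $RS=I+O(m^3\nu)$, and
$$\hat P_d=(RS)^{-1}(RF_dR^{-1})(RS)=P_d+O(m^3\nu).$$
A sufficiently small $c_0$ proves the claim. •

There are at most $nm^2+m^2(1+nm)\le3nm^3$ estimates. By (2), every experiment used has weight $(\tau m^{\log\log4m})^{O(1)}$, independently of $\delta$. Lemma 4.1 gives the step bound. The remaining work consists of the recursion in Lemma 4.3, the expansion (1) and linear algebra. •

**Remark 4.1.** In Section 3.3, suppose the heap has $N$ pages and $\mathcal D$ contains every single-page guard. There are at most $N^2$ candidate attacks, each isolated by at most four checks. Step 1 can test them directly, and Lemma 4.3 is unnecessary. Then $\Gamma$ can be replaced by $(\tau N)^{O(1)}$, here and in Theorem 5.1. •

## 5. OPTIMISTIC REINFORCEMENT LEARNING ALGORITHM

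We now turn to control, under a stronger form of persistent exploration.

**Assumption 5.1.** *The defender knows $p>0$ such that $P_d(a,a')\ge p$ for all $d,a,a'$.*

This implies Assumption 4.1 with $\tau=\lceil1/p\rceil$. The defender will probe only until the model is known to accuracy about $T^{-1/6}$. In so small a neighborhood, its prediction errors are almost quadratic functions of the parameters, and it can learn them while defending.

### 5.1 Algorithm

For $T\ge2$, set
$$H=\lceil\sqrt T\rceil,\qquad w=\lceil p^{-1}\ln T\rceil,\qquad B=2/p,\qquad\delta=\tfrac12pT^{-1/6}.$$
Given the output of Algorithm 1, let $\Theta$ consist of the families $\theta=(\theta_d)_d$ of stochastic matrices with entries at least $p$ and $\|\theta_d-\hat P_d\|\le\delta$. Fix $\theta^0\in\Theta$. Taking logarithms entrywise, define
$$z(\theta)=\ln\theta-\ln\theta^0,\qquad\phi(\theta)=\big(1,\ z(\theta),\ z(\theta)\otimes z(\theta)\big)\in\mathbb R^k,$$
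where $k=1+nm^2+n^2m^4$. Then $\|z(\theta)\|_\infty\le2\delta/p=T^{-1/6}$ and $\|\phi(\theta)\|_2\le\sqrt k$.

Let $V_h^\theta(\mu)$ be the optimal expected utility over $h$ steps in model $\theta$, starting from belief $\mu$. It satisfies $V_0^\theta=0$ and
$$V_h^\theta(\mu)=\min_d\sum_y(\mu^T\Pi_{d,y}\mathbf 1)\big[y+V_{h-1}^\theta(\mu^{d,y})\big],\qquad(\mu^{d,y})^T=\frac{\mu^T\Pi_{d,y}\theta_d}{\mu^T\Pi_{d,y}\mathbf 1}. \tag{3}$$
The sum is over utilities of positive probability.

Write $\mu_0$ for the uniform belief. For a sufficiently large absolute constant $C_0$, put
$$\zeta=C_0Bw^3T^{-1/2},\qquad\Lambda=k\ln(1+C_0^2TB^2w^4),\qquad\beta=B\sqrt{\Lambda+2\ln T}+\zeta\sqrt T+\sqrt k .$$

**Algorithm 2: Optimistic reinforcement learning algorithm**

1. Run Algorithm 1 with accuracy $\delta$ and $\rho=1/T$. Divide the remaining time into batches of length $H$.
2. At the start of each batch, use all recorded pairs $(x_t,Z_t)$ to compute
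$$\Sigma=I+\sum x_tx_t^T,\qquad\hat\phi=\Sigma^{-1}\sum x_tZ_t .$$
3. Choose $\theta\in\Theta$ minimizing $V_H^\theta(\mu_0)$ subject to $\|\phi(\theta)-\hat\phi\|_\Sigma\le\beta$. Set the working belief to $\mu_0$.
4. With $h$ steps left in the batch and working belief $\mu_t$, deploy a minimizer in (3). Update the belief under $\theta$, and set
$$Z_t=u(t)+V_{h-1}^\theta(\mu_{t+1})-V_h^\theta(\mu_t).$$
5. Let $\psi_t(a)$ be the value that $Z_t$ would take if $a(t)=a$. Except in the first $w$ steps of the batch, record $(x_t,Z_t)$. Here $x_t$ is the vector that Lemma 5.3 assigns to $\psi_t$ and the preceding $w$ observations.

We write $\|v\|_\Sigma^2=v^T\Sigma v$. The algorithm stops at time $T$. It plays arbitrarily in a final incomplete batch, or if any instruction is undefined. Working beliefs are strictly positive, so $\psi_t$ is defined at every attack. Both $\psi_t$ and $x_t$ are known before $u(t)$ is observed.

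### 5.2 Analysis

**Lemma 5.1.** *For all $\theta\in\Theta$ and all $h$, we have $\max V_h^\theta-\min V_h^\theta\le1/p$.*

*Proof:* Each $V_h=V_h^\theta$ is a minimum of finitely many linear functions, so it is concave. Let $\mu^*$ maximize $V_{h-1}$. Every updated belief has entries at least $p$, so it equals $p\mu^*+(1-p)\mu'$ for some belief $\mu'$. By (3),
$$p\max V_{h-1}+(1-p)\min V_{h-1}\le V_h\le1+\max V_{h-1}.$$
The range $r_h$ of $V_h$ therefore satisfies $r_h\le1+(1-p)r_{h-1}$, with $r_0=0$. •

A *window* is a feasible sequence of $w$ consecutive defense–utility pairs. The following forgetting argument is standard [18].

**Lemma 5.2.** *Fix $\theta\in\Theta$ and a window. Any two initial beliefs that give the window positive likelihood lead to final beliefs within total variation distance $(1-p)^w\le1/T$.*

*Proof:* Conditional on the window, the hidden path is a Markov chain. Its transition at a step with defense $d$ has the form
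$$\frac{\theta_d(a,a')g(a')}{\sum_b\theta_d(a,b)g(b)}\ \ge\ p\,\frac{g(a')}{\sum_bg(b)} .$$
Here $g$ is the likelihood of the remaining observations, with $g\equiv1$ at the last step. These kernels do not depend on the initial belief. By the inequality, each contracts total variation by a factor of at most $1-p$. •

**Lemma 5.3.** *Fix a window and $\psi:\mathcal A\to[-B,B]$. Let $f(\theta)$ be the mean of $\psi$ under the belief obtained from $\mu_0$ and the window in model $\theta$. There is a vector $x\in\mathbb R^k$, determined by the window, $\psi$ and $\theta^0$, such that*
$$\|x\|_\infty=O(Bw^2),\qquad|f(\theta)-\langle x,\phi(\theta)\rangle|=O(Bw^3T^{-1/2})\quad\text{for all }\theta\in\Theta .$$
*The implicit constants are absolute.*

*Proof:* Let $\mathbb E^0$ denote expectation over the hidden path given the window, under $\theta^0$ and $\mu_0$. Let the vector $N$ count the path's transitions of each type $(d,a,a')$, so $\|N\|_1=w$. Put $z=z(\theta)$. With $\psi$ evaluated at the final attack, define
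$$g(s)=\frac{\mathbb E^0[\psi\,e^{s\langle z,N\rangle}]}{\mathbb E^0[e^{s\langle z,N\rangle}]} .$$
The likelihood ratio of a path between $\theta$ and $\theta^0$ is $e^{\langle z,N\rangle}$. Thus $f(\theta)=g(1)$.

The derivative $g^{(j)}(s)$ is the joint cumulant of $\psi$ and $j$ copies of $\langle z,N\rangle$ under the tilted law. Since $|\langle z,N\rangle|\le wT^{-1/6}$, we have $|g'''(s)|=O(Bw^3T^{-1/2})$.

The expression $g(0)+g'(0)+g''(0)/2$ is a polynomial of degree two in $z$. Up to a factor $1/2$, its coefficients are cumulants of $\psi$ and at most two entries of $N$. Take these coefficients as $x$, and apply Taylor's theorem. •

**Theorem 5.1.** *Let $\epsilon<1/2$, and let Assumptions 3.1 and 5.1 hold. Then Algorithm 2 satisfies*
$$\mathrm{Reg}(T)=\tilde O\big(n^2m^4p^{-4}\sqrt T+n\Gamma T^{1/3}\big),\qquad\Gamma=\big(p^{-1}m^{\log\log4m}\big)^{C},$$
*where $C$ depends only on $\epsilon$, and $\tilde O$ hides powers of $\log(nT/p)$.*

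*Proof:* By Theorem 4.1, with probability at least $1-1/T$, Step 1 takes $\tilde O(n\Gamma T^{1/3})$ steps and succeeds. Here we have enlarged $C$. If time runs out first, the regret bound already holds on that event. Otherwise success is determined by the defender's history, and we condition on it. In particular, $P\in\Theta$.

Let $\mathbb E_t$ denote expectation given the defender's history and $d(t)$. Equation (3) gives $\langle\mu_t,\psi_t\rangle=0$. By Lemma 5.1, the range of $\psi_t$ is at most $1+1/p$. Hence $|\psi_t|\le B$.

**Claim 1.** At each recorded time, with $\theta$ the model of the current batch,
$$|\mathbb E_tZ_t-\langle x_t,\phi(P)\rangle|\le\zeta,\qquad|\langle x_t,\phi(\theta)\rangle|\le\zeta . \tag{4}$$

*Proof:* Defenses depend only on past observations and independent randomness. The true posterior of $a(t)$ therefore results from applying the belief update under $P$ to the last window, starting from the true posterior at time $t-w$. The belief $\mu_t$ results from the same window under $\theta$, starting from $\mu_{t-w}$. The means of $\psi_t$ under these two beliefs are $\mathbb E_tZ_t$ and zero. Apply Lemmas 5.2 and 5.3 to each. •

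**Claim 2.** With probability at least $1-1/T$, the model $P$ is feasible in Step 3 in every batch.

*Proof:* We use the following form of [20, Theorem 1]. Let $x_t$ be predictable, and let $\omega_t$ be conditionally centered and $B$-sub-Gaussian. Then, with probability at least $1-1/T$, at all times
$$\Big\|\sum x_t\omega_t\Big\|_{\Sigma^{-1}}\le B\sqrt{\ln\det\Sigma+2\ln T}.$$
This applies to $\omega_t=Z_t-\mathbb E_tZ_t$. Lemma 5.3 and the inequality $\det\Sigma\le(\mathrm{tr}\,\Sigma/k)^k$ give $\ln\det\Sigma\le\Lambda$.

By (4), $Z_t=\langle x_t,\phi(P)\rangle+\omega_t+r_t$ with $|r_t|\le\zeta$. Therefore
$$\Sigma(\hat\phi-\phi(P))=\sum x_t\omega_t+\sum x_tr_t-\phi(P).$$
In the $\Sigma^{-1}$ norm, the second term is at most $(\sum r_t^2)^{1/2}\le\zeta\sqrt T$, and the third is at most $\sqrt k$. Thus $\|\hat\phi-\phi(P)\|_\Sigma\le\beta$. •

**Claim 3.** On the event of Claim 2, the sum over all complete batches satisfies
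$$\sum_t\mathbb E_tZ_t\le Bw\sqrt T+2\Lambda BH+2\zeta T+2\beta\sqrt{2T\Lambda}. \tag{5}$$

*Proof:* There are at most $\sqrt T$ batches, so unrecorded steps contribute at most $Bw\sqrt T$. At most $2\Lambda$ batches increase $\det\Sigma$ by a factor greater than two. These contribute at most $2\Lambda BH$.

Consider any other batch. Let $\Sigma$ be its initial matrix, and let $\varrho\in[1,2]$ be its determinant ratio. Both $P$ and $\theta$ are feasible, so at recorded times (4) gives
$$\mathbb E_tZ_t\le2\zeta+2\beta\|x_t\|_{\Sigma^{-1}} .$$
Since $\det(I+A)\ge1+\mathrm{tr}A$ for positive semidefinite $A$, the recorded times of this batch satisfy
$$\sum\|x_t\|^2_{\Sigma^{-1}}\le\varrho-1\le2\ln\varrho .$$
The right sides sum to at most $2\Lambda$ over all batches. The Cauchy–Schwarz inequality completes the proof. •

By telescoping and the choice of $\theta$, the utility of a complete batch is
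$$V_H^\theta(\mu_0)+\sum Z_t\le V_H^P(\mu_0)+\sum Z_t .$$
For the benchmark, condition on the history at the start of each block of $H$ steps. Lemma 5.1 gives
$$J_T^*\ge\lfloor T/H\rfloor\big(V_H^P(\mu_0)-1/p\big).$$

The martingale $\sum(Z_t-\mathbb E_tZ_t)$ has expected absolute value at most $B\sqrt T$. The incomplete batch costs at most $H$, and the two failure events cost at most $2$ in expectation. The regret is therefore at most the length of Step 1, plus (5), plus $O(B\sqrt T)$. Finally, (5) is
$$\tilde O\big((k/p+\sqrt k/p^4)\sqrt T\big),$$
and $k\le3n^2m^4$. •

**Remark 5.1.** The exponent of $T$ is optimal. Let $\mathcal A=\{0,1\}$ and $U(d,a)=a$. On exploring, let the attacker choose $1$ with probability $q_d\in[1/4,3/4]$. The expected total utility is $\sum_t\mathbb Eq_{d(t)}+O(1/\epsilon)$, and the feedback can be simulated from a Bernoulli bandit with means $q_d$. Hence the $\Omega(\sqrt T)$ lower bound for two arms [21] applies. •

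The results do not depend on observing utilities exactly.

**Corollary 5.1.** *Suppose $U$ takes values in $\{0,1/q,\dots,1\}$ for a known integer $q$. Suppose the defender sees only a conditionally independent bit with mean $U(d(t),a(t))$. With the changes to the algorithms given below, Theorems 4.1 and 5.1 remain true, with $C$ depending on $\epsilon$ and $q$.*

*Proof:* Let $\Omega_d=\mathrm{diag}\,U(d,\cdot)$. Deploying $d$ and requiring the bit to be $1$ has matrix $\Omega_dP_d$. The proof of Lemma 4.2 uses only $\|\Pi_j\|\le1$, so it also applies to products of the $\Omega_d$.

By Lagrange interpolation, each $\Pi_{d,Y}$ is a polynomial in $\Omega_d$ of degree at most $q$, with coefficients bounded in terms of $q$. A conjunction of width $s$ is thus a combination, of weight $2^{O_q(s)}$, of products of at most $qs$ such matrices. This preserves (2), also for $|X|\le m(q+1)$.

In Algorithm 1, take each $Y_j$ to be the whole grid. In Steps 3 and 4, use $\Omega_d$ and $I-\Omega_d$ in place of the $\Pi_{d,y}$. The calculation in Claim 3 of Theorem 4.1 gives $RF_{d,1}F_d^{-1}R^{-1}=\Omega_d+O(\nu)$. Applying the interpolation polynomials to $F_{d,1}F_d^{-1}$ yields the factors required in Step 5, with error $O_q(\nu)$.

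In Algorithm 2, replace $u(t)$ by the observed bit, which leaves expected totals unchanged. Use Bernoulli likelihoods in (3), and let $\psi_t(a)$ be the conditional mean of $Z_t$ given $a(t)=a$. Lemmas 5.1–5.3 use only that the observation likelihoods are nonnegative and independent of $\theta$. The rest of the proof is unchanged. •

## 6. LOWER BOUNDS

Once $\epsilon$ reaches $1/2$, the attacker can replace a hidden bit by a fresh one at every step. It can use this bit as a one-time pad.

**Theorem 6.1.** *Let $K\ge1$ and $m=4(K+1)$. The following hold even if the defender knows $U$.*

*(a) Let $1/2<\epsilon\le1$ and $n\ge2$. Suppose*
$$\frac{10m^2}{2\epsilon-1}\le T\le\frac{n^K}{1000}.$$
*Every defender has $\mathrm{Reg}(T)\ge T/100$ against some attacker satisfying Assumptions 3.1 and 5.1 with $p=(2\epsilon-1)/m^3$.*

*(b) Let $1/2\le\epsilon\le1$ and $n\ge4$. For every algorithm using at most $(n-2)^K/4$ steps, there is an attacker satisfying Assumptions 3.1 and 4.1 with $\tau=4m^2$ for which*
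$$\mathbb P\big(\max_d\|\hat P_d-P_d\|\le1/10\big)\le1/2 .$$

*Proof:* An attack is a triple $(i,s,c)$, with a stage $i\in\{0,\dots,K\}$, a secret bit $s$ and a mask bit $c$. Define
$$U(d,(i,s,c))=\frac13\Big(\frac i{K+1}+s\,1\{i=K\}+\big(c\oplus s\,1\{d=d_1\}\big)\Big). \tag{6}$$
The fractional part of $3U$ reveals $i$. The utilities of $d_1$ and $d_2$ differ exactly when $s=1$, and they then determine $c$ in either case. So Assumption 3.1 holds.

For (a), put $\alpha=(2\epsilon-1)/(4K)$ and $\lambda=\alpha/(2K)$. The attacker has a key $\kappa=(\kappa_0,\dots,\kappa_{K-1})\in\mathcal D^K$, and its initial attack is uniform. At each step, independently of the past, exactly one of four events occurs:

- **Restart**, with probability $\lambda$: set $(i,s)=(0,0)$.
- **Jump**, with probability $\lambda$: draw $(i,s,c)$ uniformly.
- **Advance**, with probability $\alpha$: if $i<K$, move to stage $i+1$, keeping $s$ if $d=\kappa_i$ and redrawing it uniformly otherwise. At stage $K$, keep $(i,s)$.
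- **Idle**, with the remaining probability: keep $(i,s)$.

The mask is also redrawn uniformly at every step. Each diagonal transition probability is at least $(1-2\alpha)/2\ge1-\epsilon$. Every transition probability is at least $\lambda/m\ge p$.

The *null attacker* behaves in the same way, except that every advance from a stage below $K$ redraws $s$. A word is *entered* when a restart is followed by $K$ advances with no restart or jump in between. The word lists the defenses used at those advances.

**Claim 1.** For any defender, the observations against key $\kappa$ and against the null attacker can be coupled to agree until $\kappa$ is entered.

*Proof:* The last term of (6) is always a fresh uniform bit, independent of the secret. So the secret has no effect on the law of the observations below stage $K$. Leaving stage $K$ resets or redraws it. On arrival at stage $K$, unless $\kappa$ has just been entered, the secret therefore comes from a uniform draw that has not affected any observation. It is uniform given the past events and observations, as it is for the null attacker. Use the same events, displayed bits and defender's randomness in both processes. •

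At most $T$ words are entered in $T$ steps. Averaged over keys, the coupling therefore fails with probability at most $T/n^K$. Against the null attacker, every strategy has the same expected total utility, say $J_0$. Hence, for some key, the defender's expected total is at least
$$J_0-T^2/n^K\ge J_0-T/1000 . \tag{7}$$

**Claim 2.** For every key, $J_T^*\le J_0-\frac16\big(\frac T{4e}-\frac K\alpha\big)$.

*Proof:* An informed defender deploys $\kappa_i$ whenever the last observed stage is $i<K$, and $d_1$ otherwise. Call a time *open* if three conditions hold:

- the latest restart or jump was a restart;
- at least $K$ advances have followed it;
- each of the first $K$ of these advances came immediately after an idle step.

At an open time, $(i,s)=(K,0)$. This saves $1/6$ in expectation compared with the null attacker. Given any sequence of events, the secret at stage $K$ is either zero or uniform, so other times lose nothing.

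Extend the event sequence to an infinite past. The types of the non-idle events are independent of the gaps between them. A given time is then open with probability
$$\frac12\Big(\frac\alpha{\alpha+2\lambda}\Big)^K(1-\alpha-2\lambda)^K\ge\frac1{2e}(1-2\alpha K)\ge\frac1{4e}.$$
At time $t$, the latest restart or jump precedes the actual start with probability $(1-2\lambda)^{t-1}$. These probabilities sum to at most $K/\alpha$. •

The lower bound on $T$ gives $K/\alpha\le T/40$. By (7) and Claim 2,
$$\mathrm{Reg}(T)\ge\Big(\frac1{24e}-\frac1{240}-\frac1{1000}\Big)T\ge\frac T{100}.$$
This proves (a).

For (b), take $\alpha=1/4$, $\lambda=1/(8K)$ and keys in $(\mathcal D\setminus\{d_1,d_2\})^K$. Under $d_1$ and $d_2$, keep (6), freeze $(i,s)$ and redraw $c$. Under the other defenses, omit the last term of (6) and use the four events above, changing $c$ only at jumps.

All diagonal transition probabilities are now at least $1/2$. The columns remain distinct, and every entry of $\bar P$ is at least $\lambda/(2m)\ge1/(4m^2)$. The mask is redrawn after every use, so Claim 1 still holds.

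For two different keys, some transition matrices differ by $\alpha=1/4$ in norm. An output can therefore be accurate for at most one key. By the coupling, an algorithm using $T$ steps has average success probability at most $(T+1)/(n-2)^K$. This is at most $1/2$ for every integer $0\le T\le(n-2)^K/4$. •

**Remark 6.1.** Assumption 3.1 cannot be dropped from Theorem 5.1. In (a), delete the mask and the last term of (6). The exploration rate falls to at most $1/(2K)$, some columns coincide, and the proof of the regret bound is unchanged. •

## 7. DISCUSSION AND CONCLUSIONS

Under the stated mixing assumptions, a Markov attacker with distinct attacks can be learned from utilities alone if it explores at a fixed rate below one half. With positive transition probabilities, the defender can approach the optimal adaptive defense at the optimal rate in $T$, up to logarithms. Above one half, the same assumptions allow an attacker to hide its behavior for exponentially long.

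Several questions remain open. Outside structured cases such as Remark 4.1, our bound on $\Gamma$ is slightly superpolynomial, and its exponent grows as $\epsilon$ approaches $1/2$. At exactly $\epsilon=1/2$ we settle recovery, but not regret under Assumption 5.1. Algorithm 2 requires optimistic POMDP planning, so its guarantee concerns the number of interactions and not computation. Attackers whose rules change over time are not covered.
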